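# One Martingale Proves the Error Bound for Adversarial Self-Training in Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Liu (NeurIPS 2023, Theorem 4.4) bound the adversarial margin loss of a model that is adapted to a new domain by adversarial self-training (AST). Their proof has five lemmas and imports the Rademacher generalization bound and Talagrand's contraction lemma. We give a short, self-contained proof that uses neither. It passes through the sample once and bounds the excess loss by the empirical Rademacher complexity of the margins plus a martingale with bounded increments. The Azuma–Hoeffding inequality then finishes the proof. There is no ghost sample and no union bound. The argument halves both statistical terms, and over $T$ domains it reduces the confidence term from order $T\sqrt{\log T}$ to order $\sqrt T$. We also correct a misprint. The original definition of the margin class has a maximum where its proof needs a minimum, and a finite example shows that the theorem is false with the maximum.

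## 1 Introduction

In Gradual Domain Adaptation (GDA), a classifier is carried from a labeled source domain to an unlabeled target domain through a chain of intermediate domains. Gradual self-training [8] lets the current model label the next sample and fits a new model to those labels. Shi and Liu [14] perform the fitting step adversarially. Their main theorem controls the adversarial loss after one such step, and their guarantee for the whole chain follows by iteration.

Most of the work behind this theorem is statistical. The loss must be bounded by the *empirical* Rademacher complexity of a class of margins, and these margins need not be bounded. The usual route therefore has three stages. It concentrates the uniform deviation and the complexity of the bounded loss class, compares their means by symmetrization with a ghost sample, and passes from losses to margins by a contraction argument.

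We replace the three stages by one telescoping sum. At the $j$-th sample point, we exchange a centered loss directly for a randomly signed margin. A single quantity $W_j$, a supremum over pairs of models, lies on average between the values before and after the exchange. As a function of the $j$-th point, $W_j$ varies by at most $1$, however large the margins at that point are. The exchange therefore produces a bounded martingale difference.

The contributions are as follows:

- We prove Theorem 4.4 of [14] with smaller constants. The only classical theorem needed is the Azuma–Hoeffding inequality, whose short proof is included.
- We obtain Corollary 4.6 of [14], with a better dependence on the number of domains, by continuing the same martingale.
- We show that the margin class must be defined by the smallest margin over the perturbation ball, as the proof in [14] tacitly assumes.

## 2 Preliminaries

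### 2.1 Multiclass Classification

Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y=\{1,\dots,k\}$, and let $\mathcal F$ be a class of scoring functions $g:\mathcal X\to\mathbb R^k$. The prediction of $g$ is $h_g(x)=\arg\max_y g_y(x)$, with ties broken by a fixed rule. Its margin is $\rho_g(x,y)=g_y(x)-\max_{y'\ne y}g_{y'}(x)$.

Fix $\rho>0$. The ramp $\Theta_\rho(m)=\min\{1,\max\{0,1-m/\rho\}\}$ is nonincreasing and $1/\rho$-Lipschitz. With $B_\epsilon(x)=\{x'\in\mathcal X:\|x'-x\|_q\le\epsilon\}$, the margin loss and the adversarial margin loss are

$$
\ell_g(x,y)=\Theta_\rho(\rho_g(x,y)),\qquad
\widetilde\ell_g(x,y)=\max_{x'\in B_\epsilon(x)}\ell_g(x',y)=\Theta_\rho\Big(\min_{x'\in B_\epsilon(x)}\rho_g(x',y)\Big).
$$

Any label other than $h_g(x)$ has margin at most $0$, so

$$
\mathbb 1[h_g(x)\ne y]\le \ell_g(x,y)\le\widetilde\ell_g(x,y)\le 1. \tag{1}
$$

A domain is a distribution $P$ on $\mathcal X$ together with a labeling function $h_P$. We write

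$$
R^{(\rho)}_P(g)=\mathbb E_{x\sim P}\,\ell_g(x,h_P(x)),\qquad R^{(\rho)}_P(g,f)=\mathbb E_{x\sim P}\,\ell_g(x,h_f(x)).
$$

Replacing $\ell$ by $\widetilde\ell$ defines $\widetilde R^{(\rho)}_P(g)$ and $\widetilde R^{(\rho)}_P(g,f)$. The adversarial risk $\widetilde R_P(h_g)$ is the probability that $h_g(x')\neq h_P(x)$ for some $x'\in B_\epsilon(x)$. By (1), it is at most $\widetilde R^{(\rho)}_P(g)$.

As in [14], extrema written as $\min$ or $\max$ are taken to be attained, and all quantities are taken to be measurable.

### 2.2 Gradual Adversarial Self-Training

Given $f\in\mathcal F$ and an unlabeled sample $S=(x_1,\dots,x_n)$, AST returns any minimizer

$$
AST(f,S)\in\arg\min_{g\in\mathcal F}\sum_{i=1}^n\widetilde\ell_g(x_i,h_f(x_i)).
$$

In GDA there are domains $P_0,\dots,P_T$ and independent samples $S_t\sim P_t^n$ for $1\le t\le T$. Gradual AST starts from a given $f_0\in\mathcal F$ and sets $f_t=AST(f_{t-1},S_t)$.

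## 3 Theoretical Analysis

Section 3.1 states the bounds and compares the proofs. Section 3.2 gives the example that settles the definition of the margin class.

### 3.1 Generalization Error Bounds

**Definition 3.1** (Margin Disparity Discrepancy [18]). For $f\in\mathcal F$,

$$
d^{(\rho)}_{f,\mathcal F}(P,Q)=\sup_{g\in\mathcal F}\big(R^{(\rho)}_Q(g,f)-R^{(\rho)}_P(g,f)\big).
$$

**Definition 3.2** (Rademacher Complexity, normalized as in [14]). For a class $\mathcal G$ of real functions and independent uniform signs $\varsigma_1,\dots,\varsigma_n$,

$$
\widehat{\mathcal R}_S(\mathcal G)=\frac2n\,\mathbb E_\varsigma\sup_{m\in\mathcal G}\sum_{i=1}^n\varsigma_i m(x_i)\in[0,\infty].
$$

**Definition 3.3** (Adversarial Margin Class).

$$
\mathcal M=\Big\{x\mapsto\min_{x'\in B_\epsilon(x)}\rho_g(x',h_f(x)):f,g\in\mathcal F\Big\}.
$$

This is the class $\widetilde{\rho_{\mathcal F}\mathcal F}$ of [14], except that their Definition 4.3 is printed with $\max$. The proof of their Lemma A.3 treats $\Theta_\rho\circ\widetilde{\rho_{\mathcal F}\mathcal F}$ as the class of adversarial losses. That step requires $\min$, because $\Theta_\rho$ is nonincreasing. Proposition 3.9 shows that the correction cannot be avoided.

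The main theorem is proved in Appendix A.1.

**Theorem 3.4** (Adversarial Error Bound for AST). *Let $P$ and $Q$ be domains, and fix $f\in\mathcal F$. Let $S\sim Q^n$ and $f'=AST(f,S)$. Put*

$$
\widetilde\gamma^*=\min_{g\in\mathcal F}\widetilde R^{(\rho)}_Q(g,f),\qquad
\lambda^*=\min_{g\in\mathcal F}\big\{R^{(\rho)}_P(g)+R^{(\rho)}_Q(g)\big\}.
$$

*For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$
\widetilde R^{(\rho)}_Q(f')\le R^{(\rho)}_P(f)+\widetilde\gamma^*+\lambda^*+d^{(\rho)}_{f,\mathcal F}(P,Q)+\frac1\rho\widehat{\mathcal R}_S(\mathcal M)+3\sqrt{\frac{\log\frac1\alpha}{2n}}. \tag{2}
$$

*Remark* 3.5. Since $R^{(\rho)}_P(f)\le\widetilde R^{(\rho)}_P(f)$ and $\widehat{\mathcal R}_S\ge0$, inequality (2) implies, term by term,

$$
\widetilde R^{(\rho)}_Q(f')\le \widetilde R^{(\rho)}_P(f)+\widetilde\gamma^*+\lambda^*+d^{(\rho)}_{f,\mathcal F}(P,Q)+\frac2\rho\widehat{\mathcal R}_S(\mathcal M)+6\sqrt{\frac{\log\frac4\alpha}{2n}}.
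$$

This is Theorem 4.4 of [14], whose remaining cases $\alpha=0$ and $\alpha\ge1$ are vacuous. Their bound on the standard loss (Theorem A.6) also follows from (1) and (2).

The bound for the whole chain is proved in Appendix A.2.

**Corollary 3.6** (Error Bound for Gradual AST). *Let $\kappa_t$ be the value of $\widetilde\gamma^*+\lambda^*+d^{(\rho)}_{f,\mathcal F}(P,Q)$ at $(P,Q,f)=(P_{t-1},P_t,f_{t-1})$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$
\widetilde R_{P_T}(h_{f_T})\le R^{(\rho)}_{P_0}(f_0)+\sum_{t=1}^T\kappa_t+\frac1\rho\sum_{t=1}^T\widehat{\mathcal R}_{S_t}(\mathcal M)+3\sqrt{\frac{T\log\frac1\alpha}{2n}}.
$$

*Remark* 3.7. This implies Corollary 4.6 of [14]. There the sum of the $T$ complexities is written as $T\widehat{\mathcal R}_S$, its coefficient is $2/\rho$, and the last term is $6T\sqrt{\log(4T/\alpha)/(2n)}$.

**Comparison with Previous Work.** The only earlier proof of this theorem that we know is the one in [14]. The table compares the two, counting the standard proofs [12] of the results imported there.

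| Task | Proof in [14] | Proof here |
|---|---|---|
| Change of labels and domain | Three lemmas | Two pointwise inequalities |
| From deviations to random signs | Symmetrization with a ghost sample | The line (7) |
| From losses to margins | Contraction lemma, a separate induction | The line (8), in the same step |
| High probability | Two Rademacher bounds, each using McDiarmid's inequality twice, and union bounds | One use of Azuma–Hoeffding |

The earlier proof can be trimmed by merging its uses of McDiarmid's inequality. It then still needs three separate arguments over the sample: a martingale, a symmetrization and a contraction induction. Our proof has only the martingale, and the Rademacher complexity of the loss class never appears.

### 3.2 A Toy Example on the Definition of the Margin Class

**Example 3.8.** Take $\mathcal X=\mathbb R$, $k=2$ and $\rho=\epsilon=1$. Let $P=Q$ be uniform on the $4n$ points of $V=\{3,6,\dots,12n\}$, with true label $1$ everywhere. Every scoring function has the form $(\varphi,0)$, so its margin for label $1$ is $\varphi$. The class $\mathcal F$ consists of:

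- the initial model $f$, with $\varphi=7/8$ on $V+1$ and $\varphi=1$ elsewhere;
- for each $A\subseteq V$ with $|A|\le n$, a model $g_A$ with $\varphi=-1$ on $(V\setminus A)+1$ and $\varphi=1$ elsewhere.

The following statement is proved in Appendix A.3.

**Proposition 3.9.** *Replace $\min$ by $\max$ in Definition 3.3. If $\alpha\in(0,1)$ and $n>72\log(4/\alpha)$, then in Example 3.8 the inequality of Remark 3.5 fails with probability one, whichever minimizer AST returns.*

## 4 Related Work

**Gradual Domain Adaptation.** Kumar, Ma and Liang [8] proved a bound for gradual self-training that is exponential in $T$. Wang, Li and Zhao [15] removed the exponential dependence, and Heidarizadeh et al. [5] analyze confidence-based selection of pseudo-labels. The adversarial theorem studied here is due to Shi and Liu [14].

**Discrepancy Bounds.** Comparing two domains through a jointly good hypothesis goes back to Ben-David et al. [4]. The margin version is Proposition 3.3 of Zhang et al. [18]. Our Lemma A.1 condenses that argument and Lemmas A.1, A.4 and A.5 of [14], and contains no new idea. Yang, Lee and Kim [16] bound the robust target risk using a different, robust discrepancy.

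**Rademacher Complexity.** The classical bounds are developed in [3, 7], and adversarial versions in [1, 17]. Our Lemma A.2 borrows three devices:

- Writing the average over one sign as a supremum over pairs comes from proofs of the contraction lemma [9, 11].
- Revealing the sample one point at a time is the martingale method behind McDiarmid's inequality [10].
- Exchanging summands one at a time is Lindeberg's replacement method. The closest use we know is the relaxation framework of Rakhlin, Shamir and Sridharan [13] for online learning. Their potentials have losses on past rounds and random signs on future rounds, while ours has signed margins on the past and centered losses on the future.

What we add is the use of the bounded quantity $W_j$ to carry out all three in one step, which leads directly to the empirical complexity of the margins. We have not seen this argument elsewhere.

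## 5 Conclusion

The error bound for AST follows from two pointwise inequalities and one martingale. The martingale compares the excess loss directly with the empirical complexity of the adversarial margins. This removes the separate symmetrization and contraction stages, improves the constants, and covers a chain of domains without a union bound.

# Appendix

## A Theory

### A.1 Proof of Theorem 3.4

We use the notation of the theorem. Suprema over $g$ and $u$ range over $\mathcal F$. The first lemma passes from true labels to pseudo-labels.

**Lemma A.1.** *Every $f'\in\mathcal F$ satisfies*

$$
\widetilde R^{(\rho)}_Q(f')\le\widetilde R^{(\rho)}_Q(f',f)+R^{(\rho)}_P(f)+\lambda^*+d^{(\rho)}_{f,\mathcal F}(P,Q).
$$

*Proof of Lemma A.1.* Let $g$ attain $\lambda^*$. For any $(x,y)$, with $z=h_f(x)$,

$$
\widetilde\ell_{f'}(x,y)\le\widetilde\ell_{f'}(x,z)+\ell_g(x,y)+\ell_g(x,z),\qquad
\ell_g(x,z)\le\ell_g(x,y)+\ell_f(x,y). \tag{3}
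$$

Both inequalities are trivial if $y=z$. If $y\ne z$, then (1) shows that $\ell_f(x,y)=1$ and that one of $\ell_g(x,y),\ell_g(x,z)$ equals $1$. Both right sides are then at least $1$.

Integrate the first inequality over $Q$ with $y=h_Q(x)$ and the second over $P$ with $y=h_P(x)$. Add them and use $R^{(\rho)}_Q(g,f)-R^{(\rho)}_P(g,f)\le d^{(\rho)}_{f,\mathcal F}(P,Q)$. $\square$

The second lemma is the main step.

**Lemma A.2.** *There are functions $D_j=D_j(x_1,\dots,x_j)$, $1\le j\le n$, such that for every sample $S$ and $f'=AST(f,S)$,*

$$
\widetilde R^{(\rho)}_Q(f',f)\le\widetilde\gamma^*+\frac1\rho\widehat{\mathcal R}_S(\mathcal M)+\frac1n\sum_{j=1}^nD_j. \tag{4}
$$

*For fixed $x_1,\dots,x_{j-1}$ and $x_j\sim Q$, the variable $D_j$ has mean zero and lies in an interval of length $3$.*

*Proof of Lemma A.2.* Put

$$
m_g(x)=\min_{x'\in B_\epsilon(x)}\rho_g(x',h_f(x)),\qquad L_g=\Theta_\rho\circ m_g,\qquad \bar L_g=\mathbb E_{x\sim Q}L_g(x)=\widetilde R^{(\rho)}_Q(g,f).
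$$

Then $m_g\in\mathcal M$, $0\le L_g\le1$ and $|L_g-L_u|\le|m_g-m_u|/\rho$. Assume that $\sup_g|m_g(x)|<\infty$ for each $x$. The other case is degenerate and is treated at the end.

**(I). The endpoints.** Let $f^*$ attain $\widetilde\gamma^*$. For $0\le j\le n$, define

$$
H_j=\sup_g\Big\{\frac2\rho\sum_{i\le j}\varsigma_im_g(x_i)+\sum_{i>j}\big(\bar L_g-L_g(x_i)\big)\Big\},\qquad
G=H_0+\sum_{i=1}^nL_{f^*}(x_i).
$$

Let $\mathbb E_j$ average over all the signs and over $x_{j+1},\dots,x_n$, keeping $x_1,\dots,x_j$ fixed. Since $f'$ minimizes the empirical loss, $n\bar L_{f'}\le H_0+\sum_iL_{f'}(x_i)\le G$. Hence

$$
\mathbb E_0(G-H_0)=n\widetilde\gamma^*,\qquad
\mathbb E_n(G-H_n)\ge n\bar L_{f'}-\frac n\rho\widehat{\mathcal R}_S(\mathcal M). \tag{5}
$$

**(II). One exchange.** Fix $j\ge1$. Let $a_g$ be the sum of the terms with $i\ne j$ inside the supremum defining $H_j$. It involves neither $x_j$ nor $\varsigma_j$, and

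$$
H_{j-1}=\sup_g\big\{a_g+\bar L_g-L_g(x_j)\big\},\qquad H_j=\sup_g\Big\{a_g+\frac2\rho\varsigma_jm_g(x_j)\Big\}.
$$

Define

$$
W_j=\sup_g\Big\{\frac{a_g}2+L_g(x_j)\Big\}+\sup_u\Big\{\frac{a_u}2-L_u(x_j)\Big\}.
$$

This quantity has three properties:

$$
\sup_ga_g\le W_j\le\sup_ga_g+1, \tag{6}
$$

$$
\mathbb E_{x_j}H_{j-1}\le\sup_g\Big\{\frac{a_g}2+\bar L_g\Big\}+\mathbb E_{x_j}\sup_u\Big\{\frac{a_u}2-L_u(x_j)\Big\}\le\mathbb E_{x_j}W_j, \tag{7}
$$

$$
W_j\le\sup_{g,u}\Big\{\frac{a_g+a_u}2+\frac{|m_g(x_j)-m_u(x_j)|}\rho\Big\}=\mathbb E_{\varsigma_j}H_j. \tag{8}
$$

For (6), take $u=g$ for the lower bound and use $0\le L\le1$ for the upper bound. For (7), split the supremum in two and use $\sup\mathbb E\le\mathbb E\sup$. The inequality in (8) is the Lipschitz bound. For the equality, drop the absolute value by symmetry in $g$ and $u$. What remains is the average of the values of $H_j$ at $\varsigma_j=1$ and $\varsigma_j=-1$.

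**(III). Telescoping.** Averaging (7) and (8) gives $\mathbb E_{j-1}H_{j-1}\le\mathbb E_{j-1}W_j$ and $\mathbb E_jW_j\le\mathbb E_jH_j$. Therefore

$$
\mathbb E_j(G-H_j)-\mathbb E_{j-1}(G-H_{j-1})\ \le\ \mathbb E_j(G-W_j)-\mathbb E_{j-1}(G-W_j)\ =:\ D_j. \tag{9}
$$

Summing over $j$ and using (5) gives (4).

Since $\mathbb E_{j-1}=\mathbb E_{x_j}\mathbb E_j$, the variable $D_j$ has mean zero in $x_j$. Changing $x_j$ alone changes each of $H_0$, $\sum_iL_{f^*}(x_i)$ and $W_j$ by at most $1$, the last by (6). So it changes $D_j$ by at most $3$.

*The degenerate case.* Call $x$ exceptional if $\sup_g|m_g(x)|=\infty$. The formula for $D_j$ involves raw margins only at $x_1,\dots,x_{j-1}$. Set $D_j=0$ if one of these points is exceptional, and keep the formula otherwise. The mean and range properties persist, and the argument above proves (4) for every sample with no exceptional point. If some $x_i$ is exceptional, moving the average over the other signs inside the supremum gives

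$$
n\widehat{\mathcal R}_S(\mathcal M)\ge\sup_gm_g(x_i)-\inf_gm_g(x_i)=\infty,
$$

so (4) is trivial. $\square$

The last lemma is classical. We include its usual proof.

**Lemma A.3** (Azuma–Hoeffding [2, 6]). *Let $D_1,\dots,D_N$ be adapted to a filtration. Suppose that, conditionally on the past, each $D_j$ has mean zero and lies in an interval of length $c$. Then $\sum_jD_j\le c\sqrt{N\log(1/\alpha)/2}$ with probability at least $1-\alpha$.*

*Proof of Lemma A.3.* Let $\psi(s)=\log\mathbb E[e^{sD_j}\mid\text{past}]$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(s)\le c^2/4$, because $\psi''(s)$ is the variance of a distribution on an interval of length $c$. Thus $\psi(s)\le s^2c^2/8$. Successive conditioning and Markov's inequality give $\Pr(\sum_jD_j>r)\le e^{Ns^2c^2/8-sr}$ for $s>0$. Take $s=4r/(Nc^2)$ and $r=c\sqrt{N\log(1/\alpha)/2}$. $\square$

***Proof of Theorem 3.4.*** By Lemmas A.1 and A.2, every sample satisfies

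$$
\widetilde R^{(\rho)}_Q(f')\le R^{(\rho)}_P(f)+\widetilde\gamma^*+\lambda^*+d^{(\rho)}_{f,\mathcal F}(P,Q)+\frac1\rho\widehat{\mathcal R}_S(\mathcal M)+\frac1n\sum_{j=1}^nD_j. \tag{10}
$$

Apply Lemma A.3 with $N=n$ and $c=3$. $\square$

### A.2 Proof of Corollary 3.6

*Proof of Corollary 3.6.* Conditionally on $S_1,\dots,S_{t-1}$, the model $f_{t-1}$ is fixed and $S_t\sim P_t^n$. So (10) holds at step $t$, with differences $D_{t,1},\dots,D_{t,n}$. Chaining these inequalities by $R^{(\rho)}_{P_t}(f_t)\le\widetilde R^{(\rho)}_{P_t}(f_t)$ gives

$$
\widetilde R_{P_T}(h_{f_T})\le\widetilde R^{(\rho)}_{P_T}(f_T)\le R^{(\rho)}_{P_0}(f_0)+\sum_{t=1}^T\Big(\kappa_t+\frac1\rho\widehat{\mathcal R}_{S_t}(\mathcal M)\Big)+\frac1n\sum_{t=1}^T\sum_{j=1}^nD_{t,j}.
$$

Reveal the $nT$ sample points in order. The variables $D_{t,j}$ then satisfy the hypothesis of Lemma A.3 with $N=nT$ and $c=3$, which gives the result. $\square$

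### A.3 Proof of Proposition 3.9

*Proof of Proposition 3.9.* At each $v\in V$, every model predicts label $1$ with margin $1$, and its largest margin on $B_1(v)=[v-1,v+1]$ is also $1$. The class defined with $\max$ therefore restricts to a single function on $V$, so its Rademacher complexity is $0$. We also have $\lambda^*=0$, and the discrepancy is $0$ because $P=Q$.

The ball $B_1(v)$ meets $V+1$ only at $v+1$. So the adversarial loss at $v$ is $1/8$ for $f$ and $\mathbb 1[v\notin A]$ for $g_A$. Every $g_A$ thus has expected adversarial loss at least $3/4$, and $\widetilde R^{(\rho)}_P(f)=\widetilde\gamma^*=1/8$.

If $A$ is the set of sample points, then $g_A$ has empirical loss $0$, while $f$ has empirical loss $1/8$. Hence AST always returns one of the models $g_A$. The left side of the inequality in Remark 3.5 is then at least $3/4$. Its right side is

$$
\frac14+6\sqrt{\frac{\log(4/\alpha)}{2n}}<\frac34. \qquad\square
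$$
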